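# Universality and Undecidability of the Existence Problem for Infinitely Divisible Moving Average Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a simple function $f$ and an infinitely divisible law $\mu$, we ask whether $\mu$ is the marginal law of a moving average $\{\int_{\mathbb R^d}f(t-x)\Lambda(dx);\ t\in\mathbb R^d\}$ for some stationary infinitely divisible random measure $\Lambda$. The known solvability conditions yield only a signed $L^2$-function in place of the Lévy density of $\Lambda$. We show that they cannot be completed to an algorithmic criterion. We fix an explicit compound Poisson law $\mu$ with bounded jumps, either discrete or with a Lévy density of prescribed finite smoothness, and consider kernels whose values are $1$ and other unit fractions. If the volumes of the level sets run through a rational affine family, the parameters for which $\Lambda$ exists can form any effectively closed subset of a cube, and no other set. Hence existence is undecidable, even for kernels that take finitely many fixed values on unit cubes and have an arbitrarily dominant coefficient. It is also undecidable whether $\mu$ is the law of a given linear form in i.i.d. random variables. For the discrete law, we give a decision procedure for rational volumes outside a hypersurface.

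**Keywords:** Infinitely divisible random measure; moving average; Lévy density; characterization problem; Hilbert's tenth problem; rational power series.

## 1 Introduction

Consider a moving average random field
$$X(t)=\int_{\mathbb R^d}f(t-x)\Lambda(dx),\qquad t\in\mathbb R^d,\tag{1}$$
driven by a stationary, independently scattered, infinitely divisible (**ID**) random measure $\Lambda$. The kernel $f=\sum_{k=1}^nf_k\mathbf 1_{\Delta_k}$ takes distinct values $f_k\ne0$ on disjoint bounded Borel sets of volumes $w_k>0$. The Lévy densities $v_0$ of $\Lambda$ and $v_1$ of $X(0)$ satisfy
$$v_1(x)=\sum_{k=1}^n\frac{w_k}{|f_k|}\,v_0\Big(\frac x{f_k}\Big).\tag{2}$$
This paper deals with the question whether a prescribed law of $X(0)$ is produced by some $\Lambda$.

Karcher, Roth, Spodarev and Walk [1] raise this question as a characterization problem for linear forms in the sense of [2], and seek conditions in terms of $f$. By [1, Theorem 4.1], equation (2) is uniquely solvable in the class $|x|^\beta v\in L^2(\mathbb R)$ if one coefficient dominates, that is, if
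$$e_\beta(f):=\sum_{k=2}^n\frac{w_k}{w_1}\Big|\frac{f_k}{f_1}\Big|^{\beta-1/2}<1.\tag{3}$$
Glück, Roth and Spodarev [3] later found a necessary and sufficient condition for unique $L^2$-solvability.

Neither result says that the solution is nonnegative. For instance, take $f_1=1$, $f_2=1/9$, $w_1=1$, $w_2=2$, so that $e_1(f)=2/3$, and prescribe the standard exponential law. The solution is $xv_0(x)=\sum_{j\ge0}(-2)^j\exp(-9^jx)$, $x>0$. It is negative at $x=1/27$, and no $\Lambda$ exists.

For some other kernels the attainable laws are known. The one-sided exponential kernel gives the selfdecomposable laws [4], and [5] develops a general theory of mappings of type (2). Uniqueness for power densities is characterized in [6]. One might expect a criterion for simple kernels too, since they have finitely many parameters. We prove that there is none, in the following sense. Let $\mu$ be either of the two compound Poisson laws defined in Section 3.

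1. Every effectively closed subset of $[0,1]^l$, for example the Cantor set, is the solvability set for $\mu$ of a family of kernels with fixed values and affinely varying volumes. Moreover, $e_\beta(f)$ can be made arbitrarily small for all $\beta\ge0$ at once (Theorem 4.1).
2. For kernels built from unit cubes, the existence of $\Lambda$ is undecidable. This persists if the summands of the associated linear form need not be **ID** (Theorem 5.1).
3. The number of independent observations needed to reject a wrong kernel has no computable bound in terms of its number of cubes (Corollary 5.2).
4. Existence is also undecidable for one fixed kernel when the law varies (Theorem 5.3).

The laws are designed for this purpose, and we make no claim about classical ones such as the gamma law. The kernels are special as well, which is unavoidable for the discrete law (Theorem 6.1). The error bounds of [1, 3] presuppose that $\Lambda$ exists and are not affected.

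We use the solution of Hilbert's tenth problem [7] and Bohr's correspondence between Dirichlet series and power series. Encoding a Diophantine equation in the coefficients of a rational series is a classical device; compare [8, 9]. See [10, 11] for related positivity problems. That device stores the equation in the numerator and needs a denominator with coefficients of both signs. Here the coefficients of the denominator are multiples of volumes, hence nonnegative, and the numerator is fixed together with $\mu$. The new part of the argument overcomes these two restrictions while keeping the dependence on the parameters affine. The form of Theorem 4.1 is modelled on Mnëv's universality theorem [12]. Pivato [13] proved undecidability for a different marginal problem, the extension of a finite-dimensional law to a stationary lattice field.

Section 2 fixes the notation. In Section 3 we define $\mu$ and translate the problem into one about power series. Section 4 contains the universality theorem, and Section 5 its consequences. Section 6 treats the decidable case. The two algebraic constructions are deferred to the Appendix.

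## 2 Preliminaries

We write $\nu_d$ for Lebesgue measure on $\mathbb R^d$, $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. For a multi-index $\alpha$ we put $|\alpha|=\sum_i\alpha_i$. For all other vectors, $|\cdot|$ is the Euclidean norm.

### 2.1 ID Random Measures and Fields

Let $\mathcal D_m\sigma$ be the image of a measure $\sigma$ under $x\mapsto x/m$. If $\Lambda$ has Lévy measure $\Pi_0$, then $\Lambda(A)$ has Lévy measure $\nu_d(A)\Pi_0$. Since $X(0)=\sum_kf_k\Lambda(-\Delta_k)$ has independent summands, its Lévy measure is
$$\Pi_1=\sum_{k=1}^nw_k\,\mathcal D_{1/f_k}\Pi_0.\tag{4}$$
If $\Pi_1$ has a density, then so does $\Pi_0$, and (4) becomes (2).

For a finite measure $\Pi$, let $\mathrm{CP}(\Pi)$ be the law with characteristic function $\exp\int(e^{iux}-1)\Pi(dx)$. For finite $\Pi_0$ there is a random measure with $\Lambda(A)\sim\mathrm{CP}(\nu_d(A)\Pi_0)$, and then $X(0)\sim\mathrm{CP}(\Pi_1)$.

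### 2.2 Power Series

For a formal power series $F$ in $z=(z_1,\dots,z_r)$, let $[z^\alpha]F$ be the coefficient of $z^\alpha$. We write $F\succeq G$ if all coefficients of $F-G$ are nonnegative. The sum and the supremum of the absolute values of the coefficients are denoted by $\|F\|_1$ and $\|F\|_\infty$. The series with $\|F\|_1<\infty$ form a Banach algebra, and $\|FG\|_\infty\le\|F\|_1\|G\|_\infty$. Put
$$\mathcal SF=F\Big/\prod_i(1-z_i),$$
where the product runs over all variables in use. Thus $[z^\alpha]\mathcal SF=\sum_{\alpha'\le\alpha}[z^{\alpha'}]F$.

An *affine family* is a family $F_\theta=F^{(0)}+\sum_{j=1}^l\theta_jF^{(j)}$, $\theta\in[0,1]^l$, where the $F^{(j)}$ are polynomials with rational coefficients.

### 2.3 Effectively Closed Sets

A set $E\subseteq\mathbb N_0^k$ is *recursively enumerable* (r.e.) if an algorithm lists its elements. There are r.e. sets for which membership is undecidable. A set $K\subseteq[0,1]^l$ is *effectively closed* if it arises by removing an algorithmically listed family of rational open balls. That is,
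$$K=[0,1]^l\setminus\bigcup_{(a,b,t)\in E}\{\theta:\ |b\theta-a|<t\}\tag{5}$$
for an r.e. set $E\subseteq\mathbb N_0^l\times\mathbb N\times\mathbb N$. We need two known results.

**Theorem 2.1** (Davis, Putnam, Robinson, Matiyasevich; see [7]). *For every r.e. set $E\subseteq\mathbb N_0^k$ there is a polynomial $H$ with integer coefficients such that $a\in E$ if and only if $H(a,x)=0$ for some tuple $x$ of nonnegative integers.*

**Theorem 2.2** (Tarski [14]). *The first-order theory of the ordered field $\mathbb R$ is decidable, and every set definable in it is semialgebraic.*

## 3 Existence Problem

**The Existence Problem.** *Given a simple kernel $f$ and an **ID** law, decide whether there is a $\Lambda$ such that $X(0)$ in (1) has this law.*

If so, we call $f$ *admissible* for the law. This depends only on the values $f_k$ and the volumes $w_k$. It is unaffected by multiplying all volumes by the same constant.

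Fix an integer $\kappa\ge2$ for the rest of the paper, and put $s=\kappa+3$. Let
$$\chi(x)=\frac{(1-x)^\kappa}{1+(\log x)^2\sin^2\sqrt{|\log x|}},\qquad0<x<1,$$
and $\chi=0$ elsewhere. We treat two cases in parallel: the *discrete case* $\rho=\delta_1$ and the *smooth case* $\rho(dx)=x^\kappa\chi(x)dx$. For $c:\mathbb N\to\mathbb R$ define
$$\Pi[c]=\sum_{m\ge1}c(m)\,m^{-s}\,\mathcal D_m\rho .$$
Only finitely many terms contribute on each interval $(x,\infty)$, $x>0$. If $c$ is bounded, $\Pi[c]$ is a finite signed measure on $(0,1]$. In the smooth case $\Pi[c]$ has the density
$$v_c(x)=x^\kappa\sum_{m\ge1}c(m)\,m^{-2}\chi(mx),\tag{6}$$
which is continuous on $(0,\infty)$. Our fixed law is
$$\mu=\mathrm{CP}(\Pi[1]).$$
In the discrete case, $\mu$ is the law of $\sum_mY_m/m$ for independent Poisson variables $Y_m$ with means $m^{-s}$. All statements refer to both cases unless we say otherwise.

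**Lemma 3.1.** *Let $c$ be bounded. Then $v_c\in C^{\kappa-1}(\mathbb R)$ and $|v_c(x)|\le2\sup|c|\cdot x^\kappa$ for $x>0$. For $m_0\in\mathbb N$ and $x_i=e^{-\pi^2i^2}/m_0$,*
$$\lim_{i\to\infty}x_i^{-\kappa}v_c(x_i)=c(m_0)\,m_0^{-2}.$$

*Proof.* The function $\sin^2\sqrt t$ is entire, and its derivatives are bounded on $[0,\infty)$. Hence the derivatives of $1/(1+t^2\sin^2\sqrt t)$ grow at most polynomially there. For $j<\kappa$, the $j$th derivative of $\varphi(x)=x^\kappa\chi(x)$ therefore tends to zero at $0$ and at $1$, so $\varphi\in C^{\kappa-1}(\mathbb R)$. The series $v_c=\sum_mc(m)m^{1-s}\varphi(m\,\cdot)$ converges uniformly together with $\kappa-1$ derivatives. The bound follows from $0\le\chi\le1$.

Fix $m$ and put $t_i=-\log(mx_i)=\pi^2i^2+\log(m_0/m)$. If $m=m_0$, then $\sin\sqrt{t_i}=0$ and $\chi(mx_i)\to1$. Otherwise
$$t_i^2\sin^2\sqrt{t_i}\sim\tfrac14\pi^2i^2\log^2(m_0/m)\to\infty,$$
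and $\chi(mx_i)\to0$. Now apply dominated convergence in (6). ∎

We call $f$ *reciprocal* if $f_k=1/m_k$ with integers $1=m_1<\dots<m_n$. Let $p_1,\dots,p_r$ be distinct primes that include all prime factors of the $m_k$. Let $\alpha(m)\in\mathbb N_0^r$ list the exponents of these primes in $m$. The *polynomial of $f$* is
$$Q(z)=\sum_{k=1}^nw_k\,m_k^s\,z^{\alpha(m_k)}.\tag{7}$$
Conversely, once primes are chosen, every polynomial $Q\succeq0$ with $Q(0)>0$ belongs to a reciprocal kernel. For a power series $C$ we write $\Pi[C]=\Pi[c]$, where $c(m)=[z^{\alpha(m)}]C$.

**Lemma 3.2.** *Let $f$ be reciprocal with polynomial $Q$. Let $B\succeq0$ have bounded coefficients, and put $C=B/Q$.*

*(a) The kernel $f$ is admissible for $\mathrm{CP}(\Pi[B])$ if and only if $\Pi[C]\ge0$.*

*(b) In the discrete case, $\Pi[C]\ge0$ if and only if $C\succeq0$. The same holds in the smooth case if $\|C\|_\infty<\infty$.*

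*For the law $\mu$ we have $B=\mathcal S1$ and $C=\mathcal S(1/Q)$.*

*Proof.* Since $m_k\mid m$ is equivalent to $\alpha(m_k)\le\alpha(m)$,
$$\sum_kw_k\mathcal D_{m_k}\Pi[C]=\sum_m\Big(\sum_{k:\,m_k\mid m}w_km_k^s\,c(m/m_k)\Big)m^{-s}\mathcal D_m\rho=\Pi[QC]=\Pi[B].\tag{8}$$
If $\Pi[C]\ge0$, then $w_1\Pi[C]\le\Pi[B]$. So $\Pi[C]$ is finite, and the associated compound Poisson random measure is a solution.

Conversely, let $\Pi_0$ be the Lévy measure of a solution. By (4), $w_1\Pi_0\le\Pi[B]$, so $\Pi_0$ is concentrated on $(0,1]$. The difference $\sigma=\Pi_0-\Pi[C]$ satisfies $w_1\sigma=-\sum_{k\ge2}w_k\mathcal D_{m_k}\sigma$. If $\sigma$ vanishes on $(x,\infty)$, it therefore vanishes on $(x/2,\infty)$. Starting from $x=1$, we get $\Pi[C]=\Pi_0\ge0$.

Part (b) is obvious in the discrete case and follows from Lemma 3.1 in the smooth case. ∎

## 4 Sets of Admissible Kernels

The following theorem describes all rational affine sections of the set of admissible volumes.

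**Theorem 4.1.** *For $K\subseteq[0,1]^l$ the following are equivalent.*

*(i) $K$ is effectively closed.*

*(ii) There are integers $1=m_1<\dots<m_n$ and an injective affine map $w:[0,1]^l\to(0,\infty)^n$ with rational coefficients such that the kernel $f^\theta$ with values $1/m_k$ and volumes $w_k(\theta)$ is admissible for $\mu$ if and only if $\theta\in K$.*

*Given $\varepsilon>0$ and $\beta_0>1/2-s$, one can achieve in (ii) that $e_\beta(f^\theta)<\varepsilon$ for all $\beta\ge\beta_0$ and all $\theta\in[0,1]^l$.*

The proof rests on two constructions, which are carried out in the Appendix. The first encodes $K$ by means of a denominator with nonnegative coefficients.

**Lemma 4.2.** *Let $K\subseteq[0,1]^l$ be effectively closed. There are $r\in\mathbb N$, $\delta\in(0,1)$, polynomials $S,G''\in\mathbb Q[z_1,\dots,z_r]$ with $S\succeq0$ and $S(0)=1$, and an affine family $G'_\theta$ such that*
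$$U=\mathcal S(1/S),\qquad T_\theta=U\cdot\big(G'_\theta+|\theta|^2G''\big)$$
*have the following properties.*

*(a) All coefficients of $U$ lie in $[16^{-r},2^r]$.*

*(b) $\sup_\theta\|T_\theta\|_\infty<\infty$, and $ST_\theta\succeq0$ for all $\theta$.*

*(c) If $\theta\in K$, then $T_\theta\succeq0$. If $\theta\notin K$, there are $\alpha$ and $c_0>0$ with $[z^\alpha z_r^{2i}]T_\theta=-c_0\delta^{2i}$ for all $i\in\mathbb N_0$.*

The second construction removes the numerator and the quadratic dependence on $\theta$, at the cost of two more variables.

**Proposition 4.3.** *In the setting of Lemma 4.2 there are $\eta>0$ and an injective affine family $Q_\theta\succeq0$ in $z_1,\dots,z_r,y,u$ with the following properties. Its constant term is $1$, and its set of monomials does not depend on $\theta$. The series $C_\theta=\mathcal S(1/Q_\theta)$ satisfies $\sup_\theta\|C_\theta\|_\infty<\infty$ and*
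$$[y^{2l-1}u^2]C_\theta=\eta^2T_\theta,\qquad[y^iu^j]C_\theta\succeq0\quad\text{for }(i,j)\ne(2l-1,2).$$

*Proof of Theorem 4.1.* Assume (i). Assign distinct primes $p_1,\dots,p_{r+2}$ to the variables of $Q_\theta$, and let $f^\theta$ be the kernel with polynomial $Q_\theta$. Its values do not depend on $\theta$. Its volumes define a map $w$ of the required kind, with $w_1\equiv1$. By Lemma 3.2, Proposition 4.3 and Lemma 4.2,
$$f^\theta\text{ is admissible}\iff C_\theta\succeq0\iff T_\theta\succeq0\iff\theta\in K.$$
For $\beta\ge\beta_0$ we have
$$e_\beta(f^\theta)=\sum_{k\ge2}w_km_k^s\cdot m_k^{1/2-s-\beta}\le\|Q_\theta\|_1\,\big(\min_ip_i\big)^{1/2-s-\beta_0}.\tag{9}$$
Since $Q_\theta$ does not depend on the primes, this is below $\varepsilon$ once they are large enough.

Assume (ii), and let $c_\theta$ be the sequence attached to $f^\theta$ in Lemma 3.2. Then $\theta\notin K$ if and only if the mass (discrete case) or the density (smooth case) of $\Pi[c_\theta]$ is negative at some rational $x>0$. This quantity is a linear combination, with computable coefficients, of the $c_\theta(m)$ with $m\le1/x$. These are explicit polynomials in $w(\theta)$ and $1/w_1(\theta)$. So its values at rational $\theta$, and a Lipschitz constant in $\theta$, are computable from $x$.

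We can thus list rational balls, centred in the cube, on whose intersection with the cube negativity is certified for some $x$. They cover $[0,1]^l\setminus K$, which proves (i). ∎

**Remark 4.4.** Take the Cantor set for $K$. A finite Boolean combination of inequalities between real analytic functions on $(0,\infty)^n$ cuts out finitely many intervals and points on a compact segment. So no such combination characterizes the admissible volumes. Condition (3) is an inequality of this type.

One may also obtain $K$ by removing short intervals around all rationals, so that $\nu_1(K)>0.99$. Then $f^\theta$ is admissible for most $\theta$, but never when its volumes are commensurable.

**Remark 4.5.** The exponent $1/2-s$ is sharp: every reciprocal kernel with $e_{1/2-s}(f)\le1$ is admissible for $\mu$. Indeed, this condition reads $\sum_{k\ge2}w_km_k^s\le w_1$. The recursion
$$w_1c(m)=1-\sum_{k\ge2:\,m_k\mid m}w_km_k^s\,c(m/m_k)$$
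then gives $0\le c(m)\le1/w_1$ by induction.

## 5 Undecidability

### 5.1 Congruent Cells and Linear Forms

In [1] all cells have volume one and values may repeat. Then $X(0)$ is a linear form in i.i.d. **ID** variables.

**Theorem 5.1.** *Let $E\subseteq\mathbb N$ be r.e. and $\varepsilon\in(0,1)$. There are integers $1=m_1<\dots<m_n$ and affine functions $n_k:\mathbb N\to\mathbb N$ with the following property. Let $f^{(j)}$ take the value $1/m_k$ on $n_k(j)$ unit cubes, $k=1,\dots,n$. Then $e_\beta(f^{(j)})<\varepsilon$ for all $\beta\ge0$, and the following are equivalent.*

*(a) $j\notin E$.*

*(b) $f^{(j)}$ is admissible for $\mu$.*

*(c) There are i.i.d. real random variables $W_{k,i}$, not necessarily **ID**, with*
$$\sum_{k=1}^n\frac1{m_k}\sum_{i=1}^{n_k(j)}W_{k,i}\sim\mu.\tag{10}$$

*In particular, if $E$ is undecidable, then no algorithm decides (b) or (c) from $j$.*

*Proof.* Apply the construction of Theorem 4.1 with $\beta_0=0$ to
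$$K=[0,1]\setminus\bigcup_{j\in E}\Big\{\theta:\ \Big|\theta-\frac1j\Big|<\frac1{j(j+1)}\Big\},$$
choosing all primes larger than $1/\delta$. Note that $1/j\in K$ if and only if $j\notin E$. Let $J$ be a common denominator of the coefficients of $w$, and put $n_k(j)=Jj\,w_k(1/j)$. Then (a) and (b) are equivalent, and (b) implies (c).

Suppose that (c) holds. The sum in (10) is nonnegative and has an atom at zero. Essential infima add under independent summation, so $W=W_{1,1}$ is nonnegative and has an atom at zero as well. Hence $\Psi(t)=\log\mathbb Ee^{-tW}$ is a bounded solution of
$$\sum_kn_k(j)\,\Psi(t/m_k)=\int(e^{-tx}-1)\,\Pi[1](dx),\qquad t\ge0.$$
A bounded solution is unique, because $e_{1/2}(f^{(j)})<1$ means $\sum_{k\ge2}n_k(j)<n_1(j)$. By (8) it equals $\int(e^{-tx}-1)\sigma(dx)$, where $\sigma=\Pi[C_{1/j}]/(Jj)$ is a finite signed measure. By uniqueness of Laplace transforms, the law of $W$ is
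$$e^{-\sigma(\mathbb R)}(\delta_0+\sigma+\tau),\qquad\tau=\sum_{q\ge2}\sigma^{*q}/q!.$$
Thus $\sigma+\tau\ge0$ on $(0,\infty)$. We show that this fails if $j\in E$.

In the smooth case, the density $v$ of $\sigma$ satisfies $|v(x)|\le Mx^\kappa$ for some $M$. Hence $|v^{*q}(x)|\le M^qx^{2\kappa+1}$ for $q\ge2$ and $0<x\le1$. So the density of $\tau$ is $O(x^{2\kappa+1})$. Since $C_{1/j}$ has a negative coefficient, Lemma 3.1 gives $c_1>0$ and intervals arbitrarily close to zero on which $v(x)\le-c_1x^\kappa$. This is a contradiction.

In the discrete case, Lemma 4.2(c) and Proposition 4.3 give $m_0\in\mathbb N$ and $c_1>0$ with
$$\sigma(\{1/m\})=-c_1\delta^{2i}m^{-s}\qquad\text{for }m=m_0p_r^{2i},\ i\in\mathbb N_0.$$
On the other hand,
$$|\tau(\{1/m\})|\le\sum_{q\ge2}\frac{|\sigma|((0,1/m))^q}{q!}=O(m^{2-2s}).$$
The ratio $|\tau(\{1/m\})/\sigma(\{1/m\})|$ is $O((\delta p_r^{s-2})^{-2i})$, which tends to zero. This is again a contradiction. ∎

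For example, there is such a family for which (10) is solvable exactly when $j$ is prime.

### 5.2 Lower Bound for the Sample Size

**Corollary 5.2.** *Let $E$ in Theorem 5.1 be undecidable, and let $N:\mathbb N\to\mathbb N$ be computable. For infinitely many $j$ the kernel $f^{(j)}$ is not admissible for $\mu$, but is admissible for a law $\mu_j$ with*
$$d_{TV}\big(\mu_j^{\otimes N(j)},\mu^{\otimes N(j)}\big)\le1/j.$$

*Proof.* Let $c_j=c_j^+-c_j^-$ be the sequence attached to $C_{1/j}$, split into its positive and negative parts. Let $\mu_j$ be the marginal law produced by $f^{(j)}$ and the compound Poisson random measure with $\Pi_0=\Pi[c_j^+]/(Jj)$. By (8),
$$\mu_j=\mu*\mathrm{CP}\Big(\sum_kw_k(1/j)\,\mathcal D_{m_k}\Pi[c_j^-]\Big).$$
Since $\sum_kw_k(1/j)\le2$ and $\rho(\mathbb R)\le1$, we get
$$d_{TV}(\mu_j,\mu)\le\lambda_j:=2\sum_mc_j^-(m)m^{-s}.$$
The $c_j(m)$ are uniformly bounded computable rationals, so $\lambda_j$ can be computed from $j$ to any precision. Moreover, $\lambda_j>0$ if and only if $j\in E$. If $\lambda_j>1/(jN(j))$ held for all but finitely many $j\in E$, then $E$ would be decidable. Hence $N(j)\lambda_j\le1/j$ for infinitely many $j\in E$. ∎

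Observations of (1) on a sufficiently coarse grid are independent. For the above $j$, consider any test of the hypothesis that the kernel is $f^{(j)}$, based on $N(j)$ such observations. If the data have law $\mu$, the hypothesis is false, yet the power exceeds the level by at most $1/j$. The kernel consists of only $O(j)$ cubes.

### 5.3 A Fixed Kernel

**Theorem 5.3.** *Let $K\subseteq[0,1]$ be effectively closed and $\varepsilon>0$. There are a reciprocal kernel $f$ built from unit cubes, with $e_\beta(f)<\varepsilon$ for all $\beta\ge0$, and periodic rational sequences $b,b',b''$ such that, for all $\theta\in[0,1]$,*
$$b_\theta=b+\theta b'+\theta^2b''\ge0,$$
*and $f$ is admissible for $\mathrm{CP}(\Pi[b_\theta])$ if and only if $\theta\in K$. For suitable $K$, admissibility is undecidable for rational $\theta$.*

*Proof.* Use Lemma 3.2 with $Q=S$ and $B=ST_\theta=\mathcal S(G'_\theta+\theta^2G'')$ from Lemma 4.2. Then $B\succeq0$ and $C=T_\theta$, which gives the equivalence.

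If $g$ bounds the degrees of $G'_\theta$ and $G''$, then $[z^\alpha]B$ depends on $\alpha$ only through the numbers $\min(\alpha_i,g)$. So the attached sequence $b_\theta$ has period $(p_1\cdots p_r)^g$. Choose the primes large as in (9), and clear the denominators of the volumes. For the last claim, take $K$ from the proof of Theorem 5.1 with undecidable $E$. ∎

## 6 A Decidable Case

For the polynomial (7) put
$$R(Q)=\inf\{\max_i|z_i|:\ z\in\mathbb C^r,\ Q(z)=0\}.$$

**Theorem 6.1.** *Let $\mu$ be the discrete law. There is an algorithm that decides admissibility for all reciprocal kernels with rational volumes and $R(Q)\ne1$. For fixed $m_1,\dots,m_n$, the volumes with $R(Q)=1$ lie in the zero set of a nonzero polynomial.*

*Proof.* If $C=\mathcal S(1/Q)\succeq0$, then $QC=\mathcal S1$ gives $\|C\|_\infty\le1/w_1$. So $C$ converges in the open unit polydisc, and $R(Q)\ge1$. By Theorem 2.2 we can test whether $R(Q)<1$, in which case the kernel is not admissible.

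For $R(Q)>1$ we prove a more general claim by induction on $r$. One can decide whether $F=\mathcal S(G/V)\succeq0$, for rational polynomials $G,V$ with $V\succeq0$ and $R(V)>1$.

The case $r=0$ is trivial. Each slice $[z_i^j]F$ has the same form in $r-1$ variables, with denominator $(V|_{z_i=0})^{j+1}$. It therefore suffices to find some $g$ for which the coefficients with $\min_i\alpha_i\ge g$ can be checked. Write $\mathbf 1=(1,\dots,1)$.

Suppose $G(\mathbf 1)\ne0$. Theorem 2.2 lets us find a rational radius $t>1$ and a bound for $|G/V|$ on the polydisc of that radius. By Cauchy's estimates, $[z^\alpha]F\to G(\mathbf 1)/V(\mathbf 1)$ at a computable rate as $\min_i\alpha_i\to\infty$. This yields $g$ and the sign of the coefficients in question.

Suppose $G(\mathbf 1)=0$, and let $g$ bound the degree of $G$. For $\min_i\alpha_i\ge g$ we have $[z^\alpha](VF)=G(\mathbf 1)=0$. Since $V\succeq0$ and $V(0)>0$, the relation $F\succeq0$ forces $[z^\alpha]F=0$ for these $\alpha$. The corresponding part of $F$ is a rational function, computed by subtracting the first $g$ slices in each variable in turn. We test whether it vanishes, which completes the induction.

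For the last assertion we may assume $n\ge2$. We have $R(Q(t\,\cdot))=R(Q)/t$ for $t>0$. In the coordinates $\log w_k$, each line with direction $(|\alpha(m_k)|)_k$ thus meets the set $\{R(Q)=1\}$ exactly once. This set is semialgebraic by Theorem 2.2 and has empty interior, so it lies in the zero set of a nonzero polynomial. ∎

The polynomials of Proposition 4.3 have $R(Q_\theta)=1$, since they vanish at $z_1=-1$ and $C_\theta$ has bounded coefficients.

## Appendix

We prove Lemma 4.2 and Proposition 4.3. Both use the following computation.

**Lemma A.1.** *(a) All coefficients of $1/\big((1-t)(1+\frac12t+\frac12t^3)\big)$ lie in $[\frac18,1]$.*

*(b) Let $Z(u)=1+\frac12u+\frac34u^2$. Then $\|1/Z\|_1<\infty$, and the coefficients $\gamma_j$ of $1/((1-u)Z)$ satisfy $\gamma_j\ge\frac2{45}$ for $j\ne2$.*

*Proof.* (a) The coefficients begin with $1,\frac12,\frac34,\frac18$ and satisfy $x_j=1-\frac12(x_{j-1}+x_{j-3})$. By induction they lie in $[\frac18,\frac78]$ for $j\ge1$.

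(b) The zeros of $Z$ have modulus $\sqrt{4/3}>1$, which gives the first claim. We have $\gamma_0=1$ and $\gamma_1=\frac12$. The numbers $d_j=\gamma_j-\frac49$ satisfy $d_{j+2}=-\frac12d_{j+1}-\frac34d_j$. Hence
$$I_j=d_{j+1}^2+\tfrac12d_{j+1}d_j+\tfrac34d_j^2$$
satisfies $I_{j+1}=\frac34I_j$ and $I_0=\frac14$. Since $I_j\ge\frac{11}{16}d_j^2$, we obtain $d_j^2\le\frac{27}{176}<\frac4{25}$ for $j\ge3$. Thus $\gamma_j>\frac49-\frac25=\frac2{45}$ for these $j$. ∎

*Proof of Lemma 4.2.* Write $K$ as in (5), and let $H(a,b,t,x)$ represent $E$ according to Theorem 2.1. Let $\alpha\in\mathbb N_0^r$ consist of $(a,b,t,x)$ and one further coordinate $\alpha_r$. Put
$$P_\theta(\alpha)=|b\theta-a|^2+t^2\big(H(a,b,t,x)^2-1\big).$$
This is negative exactly when $H=0$ and $|b\theta-a|<t$. Therefore
$$\theta\in K\iff P_\theta(\alpha)\ge0\ \text{ for all }\alpha\in\mathbb N_0^r.\tag{11}$$
Moreover, $P_\theta$ is an affine family plus $|\theta|^2b^2$, and it does not depend on $\alpha_r$.

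Let the integer $D$ exceed the degree of $P_\theta$ in $\alpha$ for all $\theta$. Put $\delta=1/(17D)$ and
$$S(z)=\prod_{i=1}^r\big(1+\tfrac12z_i+\tfrac12z_i^3\big)(1+\delta z_i)^D.$$
By Bernoulli's inequality,
$$\|(1+\delta z_i)^{-D}-1\|_1=(1-\delta)^{-D}-1\le\tfrac1{16}.$$
By Lemma A.1(a), $U$ is thus a product of $r$ series in separate variables, each with coefficients in $[\frac1{16},\frac{17}{16}]$. This proves (a).

Let $M_0=\sup_{\theta,\alpha}\delta^{|\alpha|}|P_\theta(\alpha)|<\infty$, and choose an integer $M\ge2\|S\|_1M_0$. Define
$$T_\theta=M\sum_{|\alpha|\text{ even}}z^\alpha-\sum_\alpha(-\delta)^{|\alpha|}P_\theta(\alpha)\,z^\alpha.\tag{12}$$
The first sum equals $\frac12\prod_i(1-z_i)^{-1}+\frac12\prod_i(1+z_i)^{-1}$. The second is a polynomial divided by $\prod_i(1+\delta z_i)^D$, because $(1-t)^{q+1}\sum_jj^qt^j$ is a polynomial for each $q\in\mathbb N_0$. Since $1+z_i$ divides $1+\frac12z_i+\frac12z_i^3$, it follows that
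$$T_\theta/U=T_\theta\,S\prod_i(1-z_i)$$
is a polynomial. It has the required form $G'_\theta+|\theta|^2G''$.

Clearly $\|T_\theta\|_\infty\le M+M_0$. As $S\succeq1+\frac12\sum_iz_i$, the product of $S$ and the first term of (12) has all coefficients at least $M/2$. The product with the second term has coefficients of modulus at most $\|S\|_1M_0\le M/2$. This proves (b).

For even $|\alpha|$ we have $[z^\alpha]T_\theta\ge M-M_0\ge0$. For odd $|\alpha|$ we have $[z^\alpha]T_\theta=\delta^{|\alpha|}P_\theta(\alpha)$. The free coordinate $\alpha_r$ can be used to make $|\alpha|$ odd, and can then be increased by $2i$. So (c) follows from (11). ∎

*Proof of Proposition 4.3.* The idea is that $Z$ has positive coefficients while $\gamma_2=0$. After a small perturbation of $Z$, the coefficient of $u^2$ is determined by the perturbation alone, and all other coefficients stay nonnegative.

*Step 1: writing the quadratic term as one square.* Put $L=2l-1$. Let $\omega(y)$ be the Taylor polynomial of $\sqrt{1-y}$ of degree $L$, so that $\omega^2/(1-y)=1+O(y^{L+1})$. Define the affine families
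$$A_\theta=\omega(y)\sum_{j=1}^l\theta_j\big(y^{j-1}+\tfrac12y^{2l-j}G''\big),\qquad B_\theta=y^LG'_\theta+M_1(1-y^L+y^{L+1}),$$
where $M_1$ is an integer with $M_1\ge32^r\sup_\theta(\|A_\theta\|_1^2+\|G'_\theta\|_1)$. Let
$$F_\theta=\frac U{1-y}\,(A_\theta^2+B_\theta).$$

Among the exponents $j-1$ and $2l-j$, $1\le j\le l$, the only pairs with sum $L$ are $\{j-1,2l-j\}$. Hence $[y^L]\big(A_\theta^2/(1-y)\big)=|\theta|^2G''$. Also,
$$\frac{1-y^L+y^{L+1}}{1-y}=\sum_{i\ne L}y^i.$$
Therefore $[y^L]F_\theta=T_\theta$. For $i\ne L$ we get $[y^i]F_\theta=U\cdot(M_1+Y_i)$ with a polynomial $Y_i$ satisfying $\|Y_i\|_1\le32^{-r}M_1$. By Lemma 4.2(a), its coefficients are at least $16^{-r}M_1-2^r32^{-r}M_1=0$. In summary,
$$[y^L]F_\theta=T_\theta,\qquad[y^i]F_\theta\succeq0\quad(i\ne L).\tag{13}$$

*Step 2: a denominator with nonnegative coefficients.* Choose a positive integer $M_2$ with $\|A_\theta\|_\infty,\|B_\theta\|_\infty\le M_2/4$ for all $\theta$. Let $V$ be $M_2$ times the sum of all monomials in $(z,y)$ up to the largest degree occurring in these two families. Then $\pm A_\theta\preceq V/4$, $\pm B_\theta\preceq V/4$ and $V\preceq V^2$. Consequently
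$$\tfrac34V\preceq V+A_\theta\preceq\tfrac54V,\qquad\tfrac14V^2\preceq V^2+2VA_\theta-B_\theta\preceq\tfrac74V^2.\tag{14}$$
For rational $\eta>0$ put
$$Z_\theta=Z(u)+\eta\,(V+A_\theta)\,u+\eta^2\,(V^2+2VA_\theta-B_\theta)\,u^2,\qquad Q_\theta=S\,Z_\theta.$$
This is an affine family with constant term $1$. By (14), $Q_\theta\succeq0$ and its set of monomials does not depend on $\theta$. It is injective, since the coefficient of $u$ determines $A_\theta$, and $\theta_j=[y^{j-1}](A_\theta/\omega)$.

*Step 3: the signs of $C_\theta$.* We have
$$C_\theta=\frac U{1-y}\cdot\frac1{(1-u)Z_\theta}.$$
Writing $Z_\theta=1+au+bu^2$, we find
$$[u^2]\frac1{(1-u)Z_\theta}=1-a+a^2-b=\big(a-\tfrac12\big)^2-\big(b-\tfrac34\big)=\eta^2(A_\theta^2+B_\theta).$$
So $[u^2]C_\theta=\eta^2F_\theta$, and (13) gives the assertions for $j=2$.

As $\eta\to0$, we have $\|Z_\theta-Z\|_1\to0$ uniformly in $\theta$. Inversion is continuous in a Banach algebra, and $\|1/Z\|_1<\infty$. We can therefore fix $\eta$ such that
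$$\sup_\theta\|1/Z_\theta-1/Z\|_1\le\tfrac2{45}\,32^{-r}.$$
Then
$$[u^j]C_\theta=\frac U{1-y}\,(\gamma_j+Y'_j),$$
where $Y'_j$ is a series in $(z,y)$ with $\|Y'_j\|_1\le\frac2{45}32^{-r}$. The coefficients of $U/(1-y)$ lie in $[16^{-r},2^r]$. By Lemma A.1(b), for $j\ne2$ all coefficients of $[u^j]C_\theta$ are at least
$$\tfrac2{45}\big(16^{-r}-2^r32^{-r}\big)=0.$$
Finally, $\|C_\theta\|_\infty\le2^r\|1/Z_\theta\|_1$, which is bounded uniformly in $\theta$. ∎
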